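# Estimating latent class models with many response categories by regularized Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent class model with $K$ classes, $J$ items and $M$ response categories per item can be estimated in total variation from a sample whose size is linear in $M$. Polynomial-time estimators attain this for two items, but the case of three or more items has remained open. In this article, we determine the exponent of $M$ for polynomial-time estimation, for every fixed $K$ and every $J$. Let $\kappa$ be the largest $s\le J$ such that a noisy parity of $s$ bits is a mixture of $K$ product distributions. We give a polynomial-time algorithm that reaches accuracy $\varepsilon$ from $\mathrm{poly}(J/\varepsilon)\,M^{\kappa/2}\log M$ subjects, with no condition on the model parameters. It splits the response categories using modularity matrices built from regularized Laplacians. Under the standard noisy XOR assumption, the exponent $\kappa/2$ is optimal. Thus a nearly linear sample suffices for at most three classes, whereas four classes and three items already require $M^{3/2-o(1)}$ subjects.

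## 1. Introduction

Categorical variables such as words, diagnosis codes and purchased products have very many possible values. A common description of such data is the latent class model (LCM), also called a mixture of product distributions or a multi-view model. Each subject belongs to one of $K$ hidden classes and, given the class, answers $J$ items independently. Each answer is one of $M$ categories. The model has about $KJM$ parameters, and a sample nearly linear in $M$ suffices to estimate the joint distribution when computation is unlimited [1, 2]. We ask how large the sample must be for an estimator that runs in polynomial time.

Earlier work answers this question in special cases. For two items, the joint distribution is a low-rank matrix, and efficient estimators with linear or nearly linear sample size are known [3, 4, 5]. A nearly linear sample also suffices when all items share the same class-conditional distributions, under a separation condition [6]. For general items, the algorithms of [7, 8] treat a bounded number of categories, and the tensor method of [9] requires rank and incoherence conditions. Without such conditions, the best bound that we know of comes from arranging the items in two groups and applying [4]. For fixed $J$, it is of order $M^{\lceil J/2\rceil}$.

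Our starting point is Qing's method for clustering subjects under LCM [10]. That work scales the rows of a rectangular response matrix by their regularized sums, which gives the regularized Laplacian $(D+\tau I)^{-1/2}R$. It also judges partitions by the Newman–Girvan modularity [11] of a Gram matrix. We apply both devices to contingency tables whose rows are the categories of one item. Our contributions are as follows.

- We propose a polynomial-time estimator that needs $\mathrm{poly}(J/\varepsilon)\,M^{\kappa/2}\log M$ subjects. No separation, rank, sparsity or balance condition is imposed.
- We show that the exponent $\kappa/2$ cannot be lowered in polynomial time under the noisy XOR assumption.
- We conclude, under that assumption, that the computational and statistical exponents differ exactly when $K\ge4$ and $J\ge3$.

Several other ingredients have precedents. Rearranging a Gram matrix is the Cauchy–Schwarz method from random XOR refutation and tensor completion [12, 13], where degree reweighting has also been used [14]. Grothendieck's inequality was applied to sparse networks in [15]. Our refinement of partitions resembles weak regularity [16], and using learned features to expose new ones resembles leap complexity [17]. Mixtures that imitate parities, and identifiability from low-order marginals, were studied for binary items by Chen and Moitra [8]. The main new step is to show that, once the categories can be split adaptively, parities are the only obstruction. The sample size is therefore governed by $\kappa$ and not by the order of the probability tensor.

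Section 2 introduces the model, Section 3 the algorithms, and Section 4 the guarantees. Section 5 concludes. Proofs are in Appendix A, and an auxiliary algorithm is in Appendix B.

## 2. The latent class model (LCM)

Let $K,J,M\ge2$ and write $[m]=\{1,\dots,m\}$. A subject has a hidden class $Z\in[K]$ with law $\pi$. Given $Z=k$, the responses $X_1,\dots,X_J\in[M]$ are independent, and $X_j$ has law $\theta_{jk}$. The joint law is
$$P=\sum_{k=1}^K\pi_k\,\theta_{1k}\otimes\cdots\otimes\theta_{Jk}.$$
Weights may vanish. We observe $N$ independent subjects and seek $\hat P$ with $\|\hat P-P\|_1\le\varepsilon$, where $\varepsilon\in(0,1]$ and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm.

We write $p_j$ for the law of $X_j$, and $P_S$ for the marginal on a set $S$ of items. For a matrix, $\|A\|_{\infty\to1}$ is the maximum of $x^\top Ay$ over sign vectors, or equivalently over vectors with entries in $[-1,1]$. The number $K$ is fixed. The constants $C$, and those hidden in $O(\cdot)$, depend only on $K$.

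A *noisy parity of $s$ bits* is a law $2^{-s}(1+\beta\xi_1\cdots\xi_s)$ on $\{\pm1\}^s$ with $0<|\beta|\le1$. Let $\kappa(K)$ be the largest $s$ for which some noisy parity of $s$ bits is a mixture of $K$ product distributions. We call
$$\kappa=\min\{J,\kappa(K)\}$$
the *parity order* of the model.

**Lemma 1** (Parity order).

1. $\kappa(2)=\kappa(3)=2$ and $\kappa(4)=\kappa(5)=3$.
2. $\lfloor\sqrt K\rfloor-1\le\kappa(K)\le K-1$ for $K\ge3$.
3. For every $2\le s\le\kappa(K)$, some noisy parity of $s$ bits with $\beta\in(0,1)$ is a mixture of $K$ product distributions.

A lower bound of order $\sqrt K$ is due to [8]. We include a short proof for completeness.

## 3. Methods

This section defines a measure of the information lost by grouping categories, and then gives algorithms that make this loss small.

### 3.1. Quantifying the quality of a partition

Suppose that the categories of each item are partitioned into *cells*. Let $F_j$ be the cell containing $X_j$, and let $E_j$ be conditional expectation given $F_j$, acting on $L^2(p_j)$.

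Define a law $Q$ as follows. Draw a subject from $P$, keep only $F=(F_1,\dots,F_J)$, and redraw each response independently from $p_j(\cdot\mid F_j)$. Then $Q$ is also a $K$-class model. When there are few cells it is easy to estimate, because it depends only on the law of $F$ and the marginals $p_j$. We therefore look for partitions with few cells for which $Q$ is close to $P$.

For a function $g$ of the items other than $j$, put
$$h_g(m)=\mathbb E[g\mid X_j=m],\qquad \rho_j(g)=\|h_g-E_jh_g\|_{L^2(p_j)}.$$
Thus $\rho_j(g)$ measures what $X_j$ reveals about $g$ beyond what its cell reveals. Let $c_g=(\mathbb E[g\mid Z=k])_{k\in[K]}$. Conditional independence gives
$$h_g(m)=\mathbb E[c_g(Z)\mid X_j=m].\tag{1}$$

Set $J_0=\min\{J,2K-1\}$, so that $2\le\kappa\le J_0$. A *test for item $j$* is a product $g=\prod_{i\in S\setminus\{j\}}g_i(X_i)$ such that:

- $j\in S$, $|S|=J_0$, and $|g_i|\le1$ for all $i$;
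- all but at most $\kappa-1$ of the factors are constant on cells.

The next lemma is the basis of our algorithms. Its constants depend on neither $M$ nor the number of cells.

**Lemma 2.** There are $C_1\ge1$ and $a\in(0,1]$, depending only on $K$, with the following property. If $\eta_0\in(0,1]$ and $\rho_j(g)\le\eta_0$ for every item $j$ and every test $g$ for $j$, then
$$\|P-Q\|_1\le C_1J\eta_0^{\,a}.$$

### 3.2. Algorithms

A *configuration* consists of a set $S$ of $J_0$ items, an item $j\in S$, and disjoint sets $S_1,S_2\subseteq S\setminus\{j\}$ with $|S_1|=\lfloor\kappa/2\rfloor$ and $|S_2|=\lceil\kappa/2\rceil-1$. It defines two compound responses
$$U=\big(X_{S_1},\,F_{S\setminus(S_1\cup S_2\cup\{j\})}\big),\qquad V=X_{S_2}.$$
Let $M_1$ and $M_2$ be their numbers of possible values, with $M_2=1$ when $S_2$ is empty. The triple $(X_j,U,V)$ follows a $K$-class model. Every test for $j$ is, in some configuration, a function of $U$ times a function of $V$.

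Suppose first that $P$ is known. Let $\mathscr R$ be the $M\times M_1M_2$ table with entries $\mathbb P(X_j=m,U=u,V=v)$, with zero rows omitted. Let $\mathscr D$ be the diagonal matrix of its row sums, and set $\mathcal L=\mathscr D^{-1/2}\mathscr R$. We rearrange the Gram matrix of $\mathcal L$ by defining
$$\mathcal A(X_j)\big((u,\bar v),(\bar u,v)\big)=(\mathcal L^\top\mathcal L)\big((u,v),(\bar u,\bar v)\big).\tag{2}$$
Define $\mathcal A(F_j)$ in the same way with $F_j$ in place of $X_j$, and put
$$\mathcal B=\mathcal A(X_j)-\mathcal A(F_j).$$
When item $j$ has one cell and $M_2=1$, this is the modularity matrix of the weighted network $\mathcal L^\top\mathcal L$. In general, the subtracted null model accounts for everything that the current cells of item $j$ explain.

A pair of sign vectors $x,y\in\{\pm1\}^{M_1M_2}$ yields $M_1M_2$ *candidates*
$$g_{\bar u\bar v}=x(U,\bar v)\,y(\bar u,V).\tag{3}$$

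**Lemma 3** (Population modularity matrix). For every configuration:

1. If $g=f_1(U)f_2(V)$ with $|f_1|,|f_2|\le1$, then $\|\mathcal B\|_{\infty\to1}\ge\rho_j(g)^2$.
2. For all sign vectors, $x^\top\mathcal By\le2\sqrt K\max_{\bar u,\bar v}\rho_j(g_{\bar u\bar v})$.

Alon and Naor [18] give an absolute constant $c_0\in(0,1]$ and a deterministic polynomial-time algorithm that, for any rational matrix $B$, finds sign vectors with $x^\top By\ge c_0\|B\|_{\infty\to1}$. We fix
$$\eta_0=\Big(\frac{\varepsilon}{2C_1J}\Big)^{1/a},\qquad \eta=\frac{c_0\eta_0^2}{24K},\qquad \zeta=\frac{\eta^2}{24K},\qquad \gamma=\frac{\zeta^2}{6}.\tag{4}$$
Lemmas 2 and 3 lead to the following procedure. LCD-RL stands for latent class distribution estimation by regularized Laplacians.

> **Algorithm 1: Ideal LCD-RL**
>
> **Input:** $P$, $K$, $\varepsilon$. **Output:** $Q$.
>
> 1. Start with one cell for each item.
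> 2. For each configuration, apply the Alon–Naor algorithm to $\mathcal B$ and list the candidates (3).
> 3. If some candidate has $\rho_j(g)\ge\eta$, split the cells of item $j$ by the value of $\lfloor h_g/\zeta\rfloor$ and return to Step 2.
> 4. Otherwise, output $Q$.

When $P$ is unknown, take three independent batches of $n$ subjects. Let $D$ be the diagonal matrix of the counts of $X_j$ in the first batch. Let $R_1,R_2$ be the contingency tables of $X_j$ against $(U,V)$ in the other two. The regularized Laplacians are
$$L_{\tau,1}=(D+\tau I)^{-1/2}R_1,\qquad L_{\tau,2}=(D+\tau I)^{-1/2}R_2,\qquad\tau=1.$$
Let $A(X_j)$ be $n^{-1}L_{\tau,1}^\top L_{\tau,2}$, rearranged as in (2). Define $A(F_j)$ likewise, and set $B=A(X_j)-A(F_j)$.

> **Algorithm 2: LCD-RL**
>
> **Input:** Subjects drawn from $P$, together with $K$, $\varepsilon$ and a batch size $n$. **Output:** $\hat P$.
>
> 1. Start with one cell for each item.
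> 2. Take three fresh batches. For each configuration, apply the Alon–Naor algorithm to $B$ and list the candidates (3).
> 3. Take a fourth batch. Compute the empirical marginals $\hat p_j$ and the empirical conditional means $\hat h_g$, with value $0$ on unseen categories. Compute
> $$\hat\rho_j(g)^2=\min_\phi\sum_m\hat p_j(m)\big(\hat h_g(m)-\phi(m)\big)^2,$$
> where $\phi$ ranges over functions that are constant on cells.
> 4. If some candidate has $\hat\rho_j(g)^2\ge2\eta^2$, choose one and split the cells of item $j$ by the value of $\lfloor\hat h_g/\zeta\rfloor$. Abort if this item has now been split $3K$ times. Otherwise return to Step 2.
> 5. If no candidate qualifies, use fresh subjects to estimate the law of $F$ within $\varepsilon/4$ by Lemma 8 of Appendix B. Output the law obtained by drawing $F$ from this estimate and then drawing each $X_j$ from $\hat p_j(\cdot\mid F_j)$. Use the uniform law on an unseen cell.

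There are at most $3KJ$ rounds and $J^{O(1)}$ configurations. Each item has at most $q=(3/\zeta)^{3K}=(J/\varepsilon)^{O(1)}$ cells. Hence the running time is polynomial in $n$, $J$, $M$ and $1/\varepsilon$.

## 4. Main results

We first bound the error of the rearranged Gram matrix. The bound is useful even when almost every entry of the contingency table is zero.

**Lemma 4.** Under LCM, if $n\ge M$, then
$$\mathbb E\|A(X_j)-\mathcal A(X_j)\|_{\infty\to1}\le2\sqrt{\frac Mn}+16\sqrt{\Big(\frac{K(M_1+M_2)}n+\frac{MM_1M_2}{n^2}\Big)\log(2M_1M_2)}.$$
The same bound holds with $F_j$ in place of $X_j$.

Our main theorem is unconditional.

**Theorem 1.** For every $K\ge2$ there is a constant $C$ with the following property. For every $K$-class model, LCD-RL with a suitable batch size uses
$$N\le(J/\varepsilon)^C\,M^{\kappa/2}\log M$$
subjects and time $(JM/\varepsilon)^C$. With probability at least $0.9$, it returns $\hat P$ with $\|\hat P-P\|_1\le\varepsilon$. The estimate can be sampled and evaluated in polynomial time.

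**Choice of $\tau$.** A category of probability $p$ has a binomial count $d$, and $\tau=1$ ensures that $\mathbb E[n/(d+\tau)]^2\le2/p^2$ for every $p>0$. The proof of Lemma 4 regularizes a second time, by adding $1/M_1$ and $1/M_2$ to the marginals of $U$ and $V$. These two steps remove the need for any assumption on rare categories or small classes.

For the lower bound, consider noisy $s$-XOR on $\nu$ variables. An equation consists of a uniformly random $s$-subset $I\subseteq[\nu]$ and a sign $b$, and equations are independent. In the null case, $b$ is uniform. In the planted case, there is a hidden uniform $z\in\{\pm1\}^\nu$, and $b=\prod_{i\in I}z_i$ with probability $(1+\beta)/2$.

**Assumption 1** (Noisy XOR). For fixed $s\ge3$, $\beta\in(0,1)$ and $\delta>0$, no polynomial-time algorithm given $\nu^{s/2-\delta}$ equations distinguishes the two cases with advantage at least $1/4$ for all large $\nu$.

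This assumption is also called sparse learning parity with noise. It is supported by statistical query and sum-of-squares lower bounds [19, 20].

**Theorem 2.** Suppose that Assumption 1 holds, and fix $K,J$ with $\kappa\ge3$. There is $\varepsilon_0>0$ such that the following holds for every $\delta>0$. No polynomial-time algorithm using $M^{\kappa/2-\delta}$ subjects returns, for all large $M$ and all $K$-class models, an efficiently samplable $\hat P$ with $\|\hat P-P\|_1\le\varepsilon_0$ with probability at least $2/3$.

Combining the theorems with Lemma 1 gives the full classification.

**Corollary 1.** Fix $K,J\ge2$ and a sufficiently small $\varepsilon>0$. With unlimited computation, $\Theta(M)$ subjects are necessary and sufficient. Under Assumption 1, the optimal exponent of $M$ for polynomial-time estimation is $\kappa/2$. It exceeds $1$ if and only if $K\ge4$ and $J\ge3$. In particular:

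| Model | Exponent from grouping the items and using [4] | Optimal polynomial-time exponent |
|---|---|---|
| $K\in\{2,3\}$, any $J$ | $\lceil J/2\rceil$ | $1$ |
| $K\ge4$, $J=3$ | $2$ | $3/2$ |
| $K\in\{4,5\}$, $J\ge3$ | $\lceil J/2\rceil$ | $3/2$ |
| $K\ge(J+1)^2$ | $\lceil J/2\rceil$ | $J/2$ |

The first row does not need Assumption 1.

## 5. Conclusion

We have determined how the sample size of polynomial-time estimation under LCM grows with the number of response categories. The upper bound holds for every model, and the matching lower bound rests on the noisy XOR assumption. Both are governed by the length of the longest parity that $K$ classes can imitate.

Several questions remain. First, the exponent of $J/\varepsilon$ in Theorem 1 comes from a Łojasiewicz inequality and is neither explicit nor optimized. Second, Lemma 1 only brackets $\kappa(K)$ for $K\ge6$. Third, our estimate need not itself be a $K$-class model, and a proper estimator with the same guarantees would be useful.

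## Appendix A. Proofs under LCM

### A.1. Proof of Lemma 1

Suppose that a noisy parity of $s\ge3$ bits is a mixture of $K$ products. Discard classes of weight zero. Let $\mu_j$ be the vector of class-conditional means of bit $j$, and use the inner product weighted by $\pi$.

All first and second multilinear moments vanish, so $\mathbf 1,\mu_1,\dots,\mu_s$ are orthogonal. They are nonzero because $\beta\ne0$. Hence $s\le K-1$.

If $K=5$ and $s=4$, these five vectors form a basis. The entrywise product $\mu_1\mu_2$ is orthogonal to $\mathbf 1,\mu_3,\mu_4$, so it lies in the span of $\mu_1,\mu_2$. Likewise, $\mu_3\mu_4$ lies in the span of $\mu_3,\mu_4$. Then $\beta=\langle\mu_1\mu_2,\mu_3\mu_4\rangle=0$, a contradiction.

The uniform law on the words with $\xi_1\cdots\xi_s=1$ is a mixture of $2^{s-1}$ point masses. Taking $s=2$ and $s=3$ completes the first statement and the upper bound in the second.

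For the lower bound, let $b_t$ be the law of a sign with mean $t$. Since $b_0=(b_t+b_{-t})/2$,
$$b_0^{\otimes s}=2^{-s}b_t^{\otimes s}+\sum_{e=1}^s2^{-e}\,b_t^{\otimes(e-1)}\otimes b_{-t}\otimes b_0^{\otimes(s-e)}.$$
Average this identity over $s+1$ distinct values $t_i\in[-1,1]$. This writes $b_0^{\otimes s}$ as a mixture of $(s+1)^2$ products in which each $b_{t_i}^{\otimes s}$ has positive weight.

A Vandermonde system gives $\alpha_i$ such that $\sum_i\alpha_it_i^e$ equals $0$ for $0\le e<s$ and $1$ for $e=s$. Therefore $\sum_i\alpha_ib_{t_i}^{\otimes s}=2^{-s}\xi_1\cdots\xi_s$. Adding a small multiple of this sum keeps all weights nonnegative and produces a noisy parity.

For the third statement, conditioning on $\xi_s=1$ removes one bit without adding classes. Multiplying the class means of one bit by $\pm1/2$ then places $\beta$ in $(0,1)$. ∎

### A.2. Proof of Lemma 2

We need three auxiliary lemmas. For a tensor $T$ and a function $g$ of one item, let $T(g)$ denote their contraction along that item.

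**Lemma 5.** If $T$ is a sum of $r$ rank-one tensors, then along any item
$$\|T\|_1\le r\max_g\|T(g)\|_1,$$
where $g$ ranges over sign functions. Consequently, if $T$ has $s$ items, then $\|T\|_1\le r^s\max|\langle T,g_1\otimes\cdots\otimes g_s\rangle|$, where the $g_i$ are sign functions.

*Proof.* The fibres along the item span a subspace of $\ell_1$ of dimension at most $r$. By Auerbach's lemma, this subspace has a basis of unit vectors $e_i$ whose dual functionals have norm one. By the Hahn–Banach theorem, these functionals extend to functions $g_i$ with values in $[-1,1]$. Then $T=\sum_ie_i\otimes T(g_i)$, so $\|T\|_1\le\sum_i\|T(g_i)\|_1$. By convexity, the maximum over $[-1,1]$-valued functions is attained at a sign function. Iterating gives the second claim. ∎

**Lemma 6.** There are $C$ and $b\in(0,1]$, depending only on $K$, such that every $K$-class model $P'$ and product law $Q'$ on $J_0$ items satisfy
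$$\|P'-Q'\|_1\le C\Big(\sum_{|S'|=\kappa}\|P'_{S'}-Q'_{S'}\|_1\Big)^b.$$

*Proof.* Apply Lemma 5 to $P'-Q'$ with $r=K+1$, and push both laws forward through the maximizing sign functions. This decreases the left side by at most a factor $(K+1)^{J_0}$ and does not increase the right side. It therefore suffices to treat binary items.

We use the Łojasiewicz inequality [21, Corollary 2.6.7]. It states that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2=0$ implies $f_1=0$, then $|f_1|^e\le C|f_2|$ for some positive integer $e$ and some $C$. The parameters of a binary pair $(P',Q')$ form such a set, and $J_0\le2K-1$. So we only need to show that agreement of all $\kappa$-item marginals forces $P'=Q'$.

Suppose that these marginals agree but $P'\ne Q'$. Let $m_i$ be the mean of bit $i$. Since $P'$ is not the product of its marginals, some nonempty set $I$ has $\mathbb E_{P'}\prod_{i\in I}(\xi_i-m_i)\ne0$. Choose $I$ minimal. Then $|I|>\kappa$.

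Form a new mixture on $I$ with the same class weights, replacing each class-conditional mean $\mu_{ik}$ by $(\mu_{ik}-m_i)/2$. Its multilinear moments vanish on all nonempty proper subsets of $I$, but not on $I$. It is therefore a noisy parity. This gives $|I|\le\min\{J,\kappa(K)\}=\kappa$, a contradiction. ∎

The next lemma is a version, for arbitrary alphabets, of the identifiability principle in [8].

**Lemma 7.** Let $T=\sum_{k=1}^r\alpha_k\bigotimes_{j=1}^J\nu_{jk}$, where the $\nu_{jk}$ are probability vectors and $\sum_k|\alpha_k|\le2$. Suppose that every marginal on at most $r-1$ items, including the empty set, has $\ell_1$ norm at most $\delta\in(0,1]$. Then
$$\|T\|_1\le C_r(J+1)\,\delta^{2^{1-r}},$$
where $C_r$ depends only on $r$.

*Proof.* We induct on $r$. For $r=1$, we have $\|T\|_1=|\alpha_1|\le\delta$. For $r\ge2$, put $\lambda=\delta^{2^{1-r}}$. If $\|\nu_{jk}-\nu_{jl}\|_1\le\lambda$ for all $j,k,l$, comparing each product with the first gives $\|T\|_1\le\delta+2J\lambda$.

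Otherwise, choose $j,k,l$ and a sign function $f$ with $\langle f,\nu_{jk}-\nu_{jl}\rangle>\lambda$. The function
$$\psi=\frac{f-\langle f,\nu_{jl}\rangle}{\langle f,\nu_{jk}-\nu_{jl}\rangle}$$
has mean $1$ under $\nu_{jk}$, has mean $0$ under $\nu_{jl}$, and satisfies $|\psi|\le2/\lambda$.

Any sign function $g$ of item $j$ is the sum of $\langle g,\nu_{jk}\rangle\psi$ and $g-\langle g,\nu_{jk}\rangle\psi$. Each summand is bounded by $3/\lambda$ and annihilates one component. After scaling a summand by $\lambda/3$, its contraction with $T$ satisfies the hypotheses for $r-1$. Hence
$$\|T(g)\|_1\le\frac6\lambda\,C_{r-1}(J+1)\lambda^2.$$
Lemma 5 completes the induction. ∎

We now prove Lemma 2. Fix $S'\subseteq S$ with $|S'|=\kappa$ and $|S|=J_0$. Take sign functions $g_i$, $i\in S$, that are constant on cells for $i\notin S'$. By the definition of $Q$,
$$\mathbb E_Q\prod_{i\in S}g_i=\mathbb E_P\prod_{i\in S}E_ig_i.$$
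Replace $g_j$ by $E_jg_j$ for one $j\in S'$ at a time. Each replacement changes the expectation by
$$\mathbb E_P\big[(g_j-E_jg_j)\,g\big]=\langle g_j,\,h_g-E_jh_g\rangle_{L^2(p_j)},$$
where $g$ is a test for $j$. Hence the expectations under $P$ and $Q$ differ by at most $\kappa\eta_0$.

Lemma 5 with $r=2K$ now shows that the two laws of $(X_{S'},F_{S\setminus S'})$ are within $C\eta_0$ in $\ell_1$.

Let $P^f$ and $Q^f$ be the laws of $X_S$ given $F_S=f$. The first is a $K$-class model, because the conditioning event is a product set. The second is a product law. Since $F_S$ has the same law under $P$ and $Q$, the preceding bound reads
$$\mathbb E_f\|P^f_{S'}-Q^f_{S'}\|_1\le C\eta_0.$$
Lemma 6 and Jensen's inequality give
$$\|P_S-Q_S\|_1=\mathbb E_f\|P^f-Q^f\|_1\le C\eta_0^{\,b}.$$
If $C\eta_0^b\le1$, apply Lemma 7 to $P-Q$ with $r=2K$. This proves the claim with $a=b\,2^{1-2K}$. If $C\eta_0^b>1$, the claim follows from $\|P-Q\|_1\le2$ after enlarging $C_1$. ∎

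### A.3. Proof of Lemma 3

Let $\Delta_m$ be the law of $(U,V)$ given $X_j=m$, minus its law given the cell of $m$. Then $\|\Delta_m\|_1\le2$ and $\langle\Delta_m,g\rangle=(h_g-E_jh_g)(m)$. Expanding the product below and summing within each cell gives
$$\mathcal B\big((u,\bar v),(\bar u,v)\big)=\sum_mp_j(m)\,\Delta_m(u,v)\,\Delta_m(\bar u,\bar v).\tag{5}$$

For the first statement, take $x(u,\bar v)=f_1(u)f_2(\bar v)$ and $y(\bar u,v)=f_1(\bar u)f_2(v)$. By (5), $x^\top\mathcal By=\rho_j(g)^2$.

For the second, (1) shows that all functions $h_g-E_jh_g$ lie in one subspace of $L^2(p_j)$ of dimension at most $K$. Let $\Lambda$ be the sum of the squares of an orthonormal basis of this subspace. Then
$$|\langle\Delta_m,g\rangle|\le\sqrt{\Lambda(m)}\,\rho_j(g),\qquad\sum_mp_j(m)\Lambda(m)\le K.$$
By (5) and the Cauchy–Schwarz inequality,
$$x^\top\mathcal By=\sum_mp_j(m)\sum_{\bar u,\bar v}\Delta_m(\bar u,\bar v)\,\langle\Delta_m,g_{\bar u\bar v}\rangle\le2\sqrt K\max_{\bar u,\bar v}\rho_j(g_{\bar u\bar v}).\qquad∎$$

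### A.4. Proof of Lemma 4

Write $p_m=p_j(m)$ and omit categories with $p_m=0$. Let $d_m=D(m,m)$ and $w_m=n/(d_m+1)$. Let $T_m$, $\hat T_{m,1}$ and $\hat T_{m,2}$ be the $m$-th rows of $\mathscr R$, $R_1/n$ and $R_2/n$.

For two arrays $W,W^*$ indexed by $(u,v)$, let $[W,W^*]$ be the matrix with entry $W(u,v)W^*(\bar u,\bar v)$ in row $(u,\bar v)$ and column $(\bar u,v)$. Then
$$A-\mathcal A=\sum_mw_m[\hat T_{m,1}-T_m,\hat T_{m,2}]+\sum_mw_m[T_m,\hat T_{m,2}-T_m]+\sum_m(w_m-p_m^{-1})[T_m,T_m].\tag{6}$$

**The third term.** A binomial count satisfies $\mathbb E[(d_m+1)(d_m+2)]^{-1}\le(np_m)^{-2}$. Hence
$$\mathbb Ew_m^2\le2/p_m^2.\tag{7}$$
Also $|w_mp_m-1|=w_m|np_m-d_m-1|/n$ and $\mathbb E(np_m-d_m-1)^2\le np_m+1$. By the Cauchy–Schwarz inequality, the expected entrywise $\ell_1$ norm of the third term is at most
$$\sum_mp_m\,\mathbb E|w_mp_m-1|\le\sum_m\frac{\sqrt{2(np_m+1)}}n\le2\sqrt{\frac Mn}.$$

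**A bound for random signs.** Let $p_U,p_V$ be the laws of $U,V$, and define the regularized degrees
$$\omega_U=p_U+1/M_1,\qquad\omega_V=p_V+1/M_2.$$
Let $\Omega$ be the diagonal matrix with entries $\omega_U(u)\omega_V(v)$, so that $\operatorname{tr}\Omega=4$. Put $\ell=\log(2M_1M_2)$.

Let $G_1,\dots,G_n$ be fixed matrices such that, for all sign vectors,
$$\|\Omega^{-1/2}G_ty\|_2^2+\|\Omega^{-1/2}G_t^\top x\|_2^2\le\sigma_t.$$
We claim that independent uniform signs $\epsilon_t$ satisfy
$$\mathbb E\Big\|\sum_t\epsilon_tG_t\Big\|_{\infty\to1}\le2\sqrt{\ell\sum_t\sigma_t}.\tag{8}$$

Let $H_t$ be the symmetric matrix with zero diagonal blocks and upper right block $\Omega^{-1/2}G_t\Omega^{-1/2}$. For $\lambda>0$, put
$$Y=\lambda\sum_t\epsilon_tH_t-\frac{\lambda^2}2\sum_tH_t^2.$$
Corollary 3.3 of [22] states that $\mathbb E\operatorname{tr}e^{H+W}\le\operatorname{tr}e^{H+\log\mathbb Ee^W}$ for a fixed symmetric $H$ and a random symmetric $W$. Apply it to each sign in turn, using $\log\cosh(\lambda H_t)\preceq\lambda^2H_t^2/2$. This gives $\mathbb E\operatorname{tr}e^Y\le2M_1M_2$, and so $\mathbb E\lambda_{\max}(Y)\le\ell$.

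For sign vectors $x,y$, the vector $z=(\Omega^{1/2}x,\Omega^{1/2}y)$ satisfies $\|z\|_2^2=8$, $z^\top H_tz=2x^\top G_ty$ and $z^\top H_t^2z\le\sigma_t$. Therefore
$$\Big\|\sum_t\epsilon_tG_t\Big\|_{\infty\to1}\le\frac\lambda4\sum_t\sigma_t+\frac4\lambda\,\lambda_{\max}(Y).$$
Taking expectations and optimizing over $\lambda$ proves (8).

**The first term.** Condition on $D$ and $R_2$. The first term of (6) is $n^{-1}\sum_t(G_t-\mathbb EG_t)$, where the $G_t$ are independent. If subject $t$ in the batch defining $R_1$ has responses $(m,u,v)$, then $G_t=w_m[\mathbf 1_{(u,v)},\hat T_{m,2}]$.

Let a plus sign denote summation over an index. Since $\omega_U\ge1/M_1$ and $\omega_V\ge1/M_2$, we may take
$$\sigma_t=w_m^2\Big(M_1\sum_{\bar v}\frac{\hat T_{m,2}(+,\bar v)^2}{\omega_V(\bar v)}+M_2\sum_{\bar u}\frac{\hat T_{m,2}(\bar u,+)^2}{\omega_U(\bar u)}\Big).$$

The matrix with entries $T_m(+,v)/\sqrt{p_mp_V(v)}$ has rank at most $K$. Its spectral norm is at most $1$ by the Cauchy–Schwarz inequality. Its squared Frobenius norm is therefore at most $K$. Moreover,
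$$\mathbb E\hat T_{m,2}(+,v)^2\le T_m(+,v)^2+T_m(+,v)/n.$$
By (7) and the independence of the batches,
$$\sum_mp_m\,\mathbb E\Big[w_m^2\sum_v\frac{\hat T_{m,2}(+,v)^2}{\omega_V(v)}\Big]\le2K+\frac{2MM_2}n.$$
The same calculation for $U$ gives
$$\mathbb E\sigma_t\le\bar\sigma:=2K(M_1+M_2)+\frac{4MM_1M_2}n.$$
By symmetrization, (8) and Jensen's inequality, the first term has expected norm at most $4\sqrt{\ell\bar\sigma/n}$.

**The second term.** We have $[W,W^*]^\top=[W^*,W]$. After transposing, the preceding argument applies with the fixed array $T_m$ in place of $\hat T_{m,2}$, and gives the same bound.

Adding the three bounds proves the lemma. The proof also applies to $(F_j,U,V)$, which follows a $K$-class model in which $F_j$ has at most $M$ values. ∎

### A.5. Proof of Theorem 1

**Accuracy of each round.** In every round and configuration,
$$M_1+M_2\le2q^{2K}M^{\kappa/2},\qquad MM_1M_2\le q^{2K}M^\kappa.$$
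Take $n=\lceil(J/\varepsilon)^{C}M^{\kappa/2}\log M\rceil$ with $C$ sufficiently large. We claim that, with probability at least $0.95$, the following hold for all rounds, configurations and candidates:
$$\|B-\mathcal B\|_{\infty\to1}\le\gamma,\qquad\|\hat p_j-p_j\|_1\le\gamma,\qquad\sum_mp_j(m)|\hat h_g(m)-h_g(m)|\le3\gamma.\tag{9}$$

The batches in a round are independent of the current partitions. The first two bounds follow from Lemma 4, the inequality $\mathbb E\|\hat p_j-p_j\|_1\le\sqrt{M/n}$, Markov's inequality, and a union bound over $J^{O(1)}$ events.

For the third bound, the categories with $p_j(m)<\gamma/M$ contribute at most $2\gamma$. Any other category appears at least $n\gamma/(2M)$ times in the fourth batch, except with probability $e^{-n\gamma/(8M)}$. That batch is independent of the candidates. Given such a count, Hoeffding's inequality yields $|\hat h_g(m)-h_g(m)|\le\gamma$, except with probability $2e^{-n\gamma^3/(4M)}$. There are $(JM/\varepsilon)^{O(1)}$ pairs $(g,m)$ in total, so a union bound proves the claim.

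Assume (9) from now on. The minimizers defining $\rho_j(g)^2$ and $\hat\rho_j(g)^2$ can be taken with values in $[-1,1]$. For any such $\phi$, changing $p_j$ to $\hat p_j$ changes the squared error by at most $4\gamma$, and changing $h_g$ to $\hat h_g$ changes it by at most $12\gamma$. Thus
$$|\hat\rho_j(g)^2-\rho_j(g)^2|\le16\gamma\le\eta^2.\tag{10}$$

**The algorithm does not abort.** The following counting argument is in the spirit of eluder dimension bounds [23].

By (10), a chosen candidate has $\rho_j(g)\ge\eta$ before the split. After the split, $\zeta\lfloor\hat h_g/\zeta\rfloor$ is constant on cells. By (9), $\|\hat h_g-h_g\|_{L^2(p_j)}\le\sqrt{6\gamma}=\zeta$. Hence $\rho_j(g)\le2\zeta$ after the split, and further splits can only decrease this value.

By (1), we may regard $\rho_j$ as a seminorm of $c_g\in\mathbb R^K$ that is bounded by $\|c_g\|_\infty$. Suppose that item $j$ is split $3K$ times, by candidates with vectors $c_1,\dots,c_{3K}\in[-1,1]^K$.

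Let $L=\lceil1/\eta\rceil\ge24K$. The $(L+1)^{3K}$ combinations of these vectors with coefficients in $\{0,\dots,L\}$ lie in $[-3KL,3KL]^K$. This cube is covered by $(24KL^2)^K\le L^{3K}$ boxes of side $1/(4L)$, so two combinations share a box. Thus there are integers $n_i$, not all zero, with
$$|n_i|\le L,\qquad\Big\|\sum_in_ic_i\Big\|_\infty\le\eta/4.$$
Let $i$ be the last index with $n_i\ne0$, and evaluate $\rho_j$ just before the $i$-th split. Since $L\le2/\eta$,
$$\eta\le\rho_j(n_ic_i)\le\frac\eta4+3KL\cdot2\zeta\le\frac{3\eta}4.$$
This is impossible, so the algorithm reaches Step 5.

**The final partitions are sufficient.** Suppose that, in some round, a test satisfies $\rho_j(g)>\eta_0$. By Lemma 3(1), $\|\mathcal B\|_{\infty\to1}\ge\eta_0^2$ for some configuration. The sign vectors found for this configuration satisfy
$$x^\top\mathcal By\ge c_0(\eta_0^2-\gamma)-\gamma\ge c_0\eta_0^2/2.$$
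By Lemma 3(2), some candidate has $\rho_j\ge c_0\eta_0^2/(4\sqrt K)\ge2\eta$. By (10), it qualifies in Step 4.

Consequently, every test has $\rho_j(g)\le\eta_0$ when Step 5 is reached. Lemma 2 and (4) give $\|P-Q\|_1\le\varepsilon/2$.

**Estimation of $Q$.** The vector $F$ follows a $K$-class model with at most $q$ categories per item. Lemma 8 estimates its law within $\varepsilon/4$, with probability at least $0.99$, from $(J/\varepsilon)^{O(1)}$ subjects.

For each cell $f$ of item $j$, the triangle inequality gives
$$p_j(f)\,\|\hat p_j(\cdot\mid f)-p_j(\cdot\mid f)\|_1\le2\sum_{m\in f}|\hat p_j(m)-p_j(m)|.$$
Hence $\|\hat P-Q\|_1\le\varepsilon/4+2J\gamma\le\varepsilon/2$. The algorithm uses at most $12KJn+(J/\varepsilon)^{O(1)}$ subjects. Enlarging $C$ completes the proof. ∎

### A.6. Proof of Theorem 2

Let $s=\kappa$. By Lemma 1, there is a noisy parity of $s$ bits, with bias $\beta\in(0,1)$, that is a $K$-class model. Put $\varepsilon_0=\beta/4$, and suppose that an estimator as in the theorem exists. We may assume that $\delta<1$.

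Take $\nu^{s/2-\delta/2}$ noisy XOR equations, and set $M=2\lfloor\nu/s\rfloor$. Fix $s$ disjoint groups of $M/2$ variables. Keep the equations that have one variable in each group. Each equation is kept with probability bounded below by a positive constant, so at least $M^{s/2-\delta}$ remain with probability $1-o(1)$.

For a kept equation with variables $i_1,\dots,i_s$ and sign $b$, draw signs $b_1,\dots,b_s$ uniformly subject to $b_1\cdots b_s=b$. Create a subject whose response to item $j\le s$ is the pair $(i_j,b_j)$, which has $M$ possible values. Give the other items a fixed response.

In the null case, the first $s$ responses have the uniform law $P_0$, which is a product.

In the planted case, fix $z$ and put $\xi_j=b_jz_{i_j}$. The vector $\xi$ is the noisy parity with bias $\beta$, and it is independent of the indices. Response $j$ is obtained from $\xi_j$ by drawing $i_j$ uniformly from its group and reporting $(i_j,\xi_jz_{i_j})$. These draws are independent across items, so the subjects follow a $K$-class model. Its marginal on the first $s$ items is at $\ell_1$ distance $\beta$ from $P_0$.

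Run the estimator. By drawing polynomially many samples from $\hat P$, estimate $\|\hat P_{[s]}-P_0\|_1$ within $\beta/8$ with probability $1-o(1)$. Answer "planted" if the estimate exceeds $\beta/2$. In both cases, the answer is correct with probability at least $2/3-o(1)$. This contradicts Assumption 1. ∎

### A.7. Proof of Corollary 1

For fixed $K,J,\varepsilon$, covering each probability simplex in $\ell_1$ gives an $\varepsilon/20$-net of the model with $e^{O(M)}$ elements, where the constant now also depends on $J$ and $\varepsilon$. The selection result stated in Appendix B then needs $O(M)$ subjects. Conversely, estimating even one marginal requires $\Omega(M)$ subjects [1].

The polynomial-time exponent follows from Theorem 1 together with Theorem 2 when $\kappa\ge3$, or with the $\Omega(M)$ bound when $\kappa=2$. The listed cases follow from Lemma 1 and the monotonicity of $\kappa(K)$. ∎

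## Appendix B. An auxiliary algorithm for few categories

Step 5 of LCD-RL needs an estimator whose cost is polynomial in the number of cells. We adapt the enumeration method of Feldman, O'Donnell and Servedio [7].

We use the Scheffé tournament [1, Chapter 6] in the following form. Given $L$ distributions that can be sampled and evaluated efficiently, and $O(\delta^{-2}\log(L/\delta))$ observations from an unknown law, it selects one of them in polynomial time. With probability at least $1-\delta$, the selected distribution has $\ell_1$ error at most nine times the smallest error in the list, plus $\delta$.

**Lemma 8.** A $K$-class model with $J$ items and at most $q$ categories per item can be estimated within $\varepsilon$ in $\ell_1$, with probability at least $0.99$, using $(Jq/\varepsilon)^{O(1)}$ time and subjects. The estimate can be sampled and evaluated in polynomial time.

*Proof.* Let $\delta$ be a small inverse integer, to be chosen below. Write
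$$s(j,m)=(\theta_{jk}(m))_{k\in[K]},\qquad\langle s,s^*\rangle_\pi=\sum_k\pi_ks_ks^*_k.$$
Among the vectors $s(j,m)$, choose a basis $s_i=s(j_i,m_i)$, $i\le r\le K$, of their span with maximum volume. By Cramer's rule, each $s(j,m)$ equals $\sum_i\alpha_is_i$ with $|\alpha_i|\le1$.

Let $H=\{j_1,\dots,j_r\}$. For $j\notin H$,
$$\langle s(j,m),s_i\rangle_\pi=\mathbb P(X_j=m,\ X_{j_i}=m_i).$$
Estimate all pairwise probabilities within $\delta$. Enumerate all guesses for $r$, for the pairs $(j_i,m_i)$, and for approximations $\tilde s_i,\tilde\pi$ on a grid of width $\delta$.

For each guess, each $j\notin H$ and each $m$, search the grid in $[-1,1]^r$ for the vector $\tilde\alpha$ minimizing
$$\max_i\Big|\Big\langle\sum_l\tilde\alpha_l\tilde s_l,\ \tilde s_i\Big\rangle_{\tilde\pi}-\hat{\mathbb P}(X_j=m,X_{j_i}=m_i)\Big|.$$
Put $\tilde s(j,m)=\sum_l\tilde\alpha_l\tilde s_l$.

For the correct guess, this minimum is $O(\delta)$. The vector $e=\sum_l(\tilde\alpha_l-\alpha_l)s_l$ then has $|\langle e,s_i\rangle_\pi|=O(\delta)$ for every $i$. Its coefficients are bounded by $2$, so $\langle e,e\rangle_\pi=O(\delta)$. Hence
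$$\sum_k\pi_k\,|\tilde s(j,m)_k-\theta_{jk}(m)|=O(\sqrt\delta).$$
Let $\tilde\theta_{jk}$ be a probability vector nearest in $\ell_1$ to $(\tilde s(j,m)_k)_m$. This at most doubles the error, so
$$\sum_k\pi_k\Big\|\bigotimes_{j\notin H}\tilde\theta_{jk}-\bigotimes_{j\notin H}\theta_{jk}\Big\|_1=O(Jq\sqrt\delta).\tag{11}$$

Given $X_H=y$, the remaining responses are a mixture of the true products in (11), with weights $\mathbb P(Z=k\mid X_H=y)$. These weights average to $\pi$ over $y$. Therefore, on average over $y$, the conditional law is within $O(Jq\sqrt\delta)$ of a mixture of the estimated products whose weights lie on the grid.

For each guess and each $y$, select such a mixture by the Scheffé tournament, using fresh subjects with $X_H=y$. The values $y$ of probability below $\delta$ have total mass at most $q^K\delta$. A sample of polynomial size contains enough subjects for every other value.

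Combine the selected conditional laws with the empirical law of $X_H$. This gives one distribution per guess. For the correct guess, its error is $O(Jq\sqrt\delta+q^K\delta)$, except with probability $O(q^K\delta)$. A final tournament among the guesses preserves these orders. Taking $\delta$ to be a sufficiently small multiple of $(\varepsilon/(Jq^K))^2$ completes the proof. ∎
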